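\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wt}{\widetilde}

\title{\bf Fair Ranking with Private Protected Attributes:\\ The Exchange Rate Between Privacy and Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking that balances protected groups in every prefix can reveal who belongs to which group. A known remedy is to randomize the attributes before ranking. The work of Mehrotra and Vishnoi shows that the first $k$ positions then miss their quotas by about $\sqrt{k}$ items. We show that privacy does not force this loss, and we determine the loss that it does force. Under a nearly necessary feasibility condition, we give an efficient algorithm whose output is $\eps$-differentially private in the attributes and misses the quotas by only $O(\log^2 k)$ items. Its utility is nearly the best possible for any fair algorithm with the same $\eps$. When items are plentiful, its fairness guarantee needs only approximate group sizes and no independence assumption. We also prove an instance-by-instance converse for equal and proportional representation: keeping a ranking of length $n$ within $D$ items of its quotas consumes $\Theta(\log^2 n/D)$ of the privacy budget. Up to lower-order terms, the optimal utility is the value of an explicit linear program with the budget that remains.
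\end{abstract}

\section{Introduction}

In a ranking problem, one selects $n$ out of $m$ items and orders them to maximize utility. When the items are people, as in recruiting, the ranking is often required to represent protected groups in each of its prefixes \cite{CSV18,FAIR17}. The general requirement is that at most $U_{k\ell}$ of the first $k$ items come from the $\ell$-th group. Equal and proportional representation are the main examples.

These requirements conflict with the confidentiality of the attributes, even if the attributes are stored securely. A ranking that strictly alternates between two groups discloses the group of everyone in it. It is therefore natural to ask that the ranking be differentially private \cite{DMNS06} with respect to the attributes.

The best guarantee that we know of in this setting comes from Mehrotra and Vishnoi \cite{MV22}. They study fair ranking when attributes are independently perturbed with known probabilities. The application in which their assumptions hold by design is randomized response \cite{Warner65}, where the perturbation is added for privacy \cite[Remark A.1]{MV22}. For equal representation, their framework exceeds the bound at position $k$ by $\wt O(\sqrt k)$ items, and they prove that this is nearly optimal in their noise model. But noise that is added on purpose is a design choice. This leaves open how fair a private ranking can be, and how much utility its fairness costs.

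\paragraph{Our Contributions.}
We answer both questions. In this overview, $\eps$, the number of groups, and a feasibility margin (Definition~\ref{def:margin}) are constants.

First, we give a polynomial-time $\eps$-private algorithm whose violation at position $k$ is $O(\alpha^{-1}\log^2 k)$, for any $\alpha>0$ (Theorem~\ref{thm:ub}). Up to a polylogarithmic additive term, it retains a $1-O(\alpha)$ fraction of the utility of every $\eps$-private algorithm that is fair in expectation. Thus the violation drops exponentially at the same $\eps$. The groups may overlap. When items are plentiful, the fairness guarantee holds for every attribute vector whose group sizes are roughly as predicted. Each item sends one randomized message, as in randomized response. The only additional access to the attributes is through noisy running totals.

Second, we determine the trade-off on each instance of equal or proportional representation in which the prior probabilities of the attributes are bounded away from zero (Theorem~\ref{thm:rate}). Violation $o(\log^2 n)$ is impossible. For a larger violation $D$, up to a small power of $n$, the best achievable utility is, up to lower-order terms, the value of a linear program in which ranked items have the privacy budget
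\[
\eps-\Theta\!\left(\frac{\log^2 n}{D}\right).
\]
Our algorithm divides each item's budget between choosing its position and counting it. The theorem says that no algorithm can use the same part of the budget for both purposes.

Finally, we show that the factor $\alpha^{-1}$ and the dependence on the margin are optimal (Theorem~\ref{thm:lb}). In particular, the $\sqrt n$ barrier returns for all private algorithms if no utility may be lost.

\section{Related Work}

\paragraph{Fair Ranking with Uncertain Attributes.}
We use the constraints of \cite{CSV18}. Ghosh, Dutt, and Wilson \cite{GDW21} observed that inferred attributes can defeat fair-ranking algorithms, and \cite{MV22} gave the guarantees described above. Later work studies randomizing a ranking without using the attributes \cite{KPMF24}. Our results do not contradict the lower bound of \cite{MV22}, because our algorithm has more access to the attributes while giving the same privacy guarantee for its output.

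\paragraph{Fairness with Privacy.}
Privacy for the protected attribute alone was studied for classification in \cite{JKM19,MOS20}. For ranking, \cite{SPDF23} protects the users who view a ranking rather than the people in it. Meta's advertising system adjusts delivery using the signs of privately measured demographic imbalances \cite{Meta23}; that work is empirical. Our feedback rule also uses such signs. Feedback control for non-private fair ranking appears in \cite{MSHJ20}, and linear programs over private mechanisms appear in \cite{GRS09,KOV16}.

\paragraph{Private Counting.}
We use the binary tree mechanism \cite{DNPR10,CSS11}. Such counters have guided private allocations \cite{HHRRW14} and, recently, private discrepancy minimization \cite{Dupre26}. The tight $\Omega(\log^2 n/\eps)$ lower bound for private continual counting is due to Bairaktari, Dahl, and Larsen \cite{BDL26} and to Harrison and Leeman \cite{HL26}. Lemma~\ref{lem:decode} below combines a randomized tree decoder, as in \cite{BDL26,GKKMW23}, with a telescoping exponential potential, as in \cite{HL26}. We do not claim these ideas as new. The new part of our lower bounds is Proposition~\ref{prop:key}, which replaces $\eps$ by the possibly much smaller budget that an algorithm has \emph{not already spent} on placing items. The $\sqrt n$ barrier for locally private sums is from \cite{BNO08,CSS12}.

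\section{Model of Fair Ranking with Private Attributes}

\paragraph{Ranking Problem.}
A ranking assigns distinct items of $[m]$ to the positions $1,\dots,n$. We write $R_{ij}=1$ if item $i$ is in position $j$, and $R_{ij}=0$ otherwise. The utility of $R$ is $\sum_{i,j}W_{ij}R_{ij}$ for a public matrix $W\in[0,1]^{m\times n}$. We assume that $W_{i1}\geq\dots\geq W_{in}$ for each $i$, which holds for discounted cumulative gain and other position-discounted utilities.

\begin{definition}[\textbf{Fairness Constraints}]
Each item has a \emph{type} $a_i\in[r]$, where $r\geq2$. Public sets $A_1,\dots,A_p\subseteq[r]$ define the groups $G_\ell=\{i:a_i\in A_\ell\}$. Given $U\in\mathbb{R}^{n\times p}$, the \emph{violation of $R$ at position $k$} is
\[
\max_{\ell\in[p]}\Big(\sum_{i\in G_\ell}\sum_{j\leq k}R_{ij}-U_{k\ell}\Big).
\]
The \emph{violation} of $R$ is the maximum over $k$. The constraints ask for \emph{exact representation} if the groups are the types and $U_{kt}=kq_t$ for a probability vector $q$.
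\end{definition}

Exact representation includes equal and proportional representation. Under it, violation at most $D$ implies that the number of type-$t$ items in the top $k$ positions is within $rD$ of $kq_t$.

\begin{definition}[\textbf{Privacy}]
An algorithm $\cM$ with input $a\in[r]^m$ is \emph{$\eps$-private} if $\Pr[\cM(a)\in\mathcal S]\leq e^\eps\Pr[\cM(a')\in\mathcal S]$ for every set of outputs $\mathcal S$ and all $a,a'$ that differ in one coordinate.
\end{definition}

Public beliefs about the types are given by a row-stochastic matrix $P\in[0,1]^{m\times r}$. We write $a\sim P$ when the types are independent with $\Pr[a_i=t]=P_{it}$, as in \cite{MV22}. Privacy must hold for all inputs, whether or not they follow $P$.

\begin{problem}[\textbf{Ranking Problem with Private Attributes}]\label{prob}
Given $P,U,W,\eps$, and $D$, maximize the expected utility for $a\sim P$ over all $\eps$-private algorithms whose violation is at most $D$ with probability at least $1-1/n$. Denote the optimum by $\OPT(D)$.
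\end{problem}

Privacy limits how far an algorithm can shift the composition of the population. Suppose that every row of $P$ equals $\pi$. By Lemma~\ref{lem:marg} below, the expected numbers $F_t$ of type-$t$ items in the top $k$ satisfy $F_t/\pi_t\leq e^\eps F_{t'}/\pi_{t'}$. So exact representation has expected violation $\Omega(k)$ unless $q_t/\pi_t\leq e^\eps q_{t'}/\pi_{t'}$ for all $t,t'$. We require a condition of this form with some room to spare.

\begin{definition}[\textbf{Margin}]\label{def:margin}
Let $0<\gamma\leq\min\{\eps,1\}$ and $\psi>0$. An instance has \emph{margin $(\gamma,\psi)$} if it comes with weights $\omega\in[0,1]^m$ and a probability vector $q\in[\psi,1]^r$ such that, with $\mu_t=\sum_i\omega_iP_{it}$ and $U_{0\ell}=0$,
\[
U_{k\ell}-U_{k-1,\ell}\geq\sum_{t\in A_\ell}q_t,\qquad
\frac{q_t}{\mu_t}\leq e^{\eps-\gamma}\,\frac{q_{t'}}{\mu_{t'}},\qquad
\mu_t\geq 3nq_t
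\qquad\text{for all }k,\ell,t,t'.
\]
\end{definition}

The weights describe a public pool of items, by default all of them. For example, proportional representation has margin $\gamma=\min\{\eps,1\}$ for every $\eps>0$, provided that $m\geq3n$ and each type has expected share at least $\psi$.

\subsection{Challenges in Solving Problem~\ref{prob}}

One might try to beat $\sqrt k$ by randomizing the attributes adaptively. In a \emph{local protocol}, items take turns sending public messages. The distribution of each message depends only on the sender's type and on earlier messages. The transcript is $\eps$-private, and the ranking is computed from it. A standard argument shows that this does not help.

\begin{proposition}\label{prop:local}
Consider exact representation with all $P_{it}\geq\psi$, and let $a\sim P$. For every local protocol, the violation at position $k$ is at most $D$ with probability $O_{\eps,\psi}((D+1)/\sqrt k)$.
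\end{proposition}

So the errors of different items must be made to cancel. This requires measuring the imbalance of the items placed so far. However, the position of an item already carries information about its type, and an algorithm that maximizes utility may have no budget left for the measurement. For a converse, one must rule out that a single mechanism does both tasks more cheaply than their composition. Lower bounds for counting do not address this question.

\section{Theoretical Results}

A \emph{rule} is a family of numbers $x_{ij}(t)\geq0$, for $i\in[m]$, $0\leq j\leq n$, and $t\in[r]$, with $\sum_{j=0}^nx_{ij}(t)=1$. Here $x_{ij}(t)$ is the probability that item $i$ gets position $j$ if its type is $t$, and $j=0$ means unranked. The \emph{profile} and the \emph{value} of a rule are
\[
f_{jt}(x)=\sum_iP_{it}x_{ij}(t)\quad(j\in[n]),\qquad
\val(x)=\sum_{i,t}\sum_{j=1}^nP_{it}W_{ij}x_{ij}(t).
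\]
A profile $g$ is \emph{fair} if each $(g_{j1},\dots,g_{jr})$ is a probability vector and $\sum_{j\leq k}\sum_{t\in A_\ell}g_{jt}\leq U_{k\ell}$ for all $k,\ell$. Let $\LP(\eta)$ be the largest value of a rule that has a fair profile and satisfies, for all $i,t,t'$,
\begin{align}
x_{ij}(t)&\leq e^{\eps-\eta}\,x_{ij}(t')\qquad(j\in[n]),\label{eq:ranked}\\
x_{i0}(t)&\leq e^{\eps}\,x_{i0}(t').\label{eq:unranked}
\end{align}
This is a linear program. It withholds $\eta$ from the budget of each ranked item.

\begin{proposition}\label{prop:lp}
Consider an instance with margin $(\gamma,\psi)$, and let $a\sim P$.
\begin{enumerate}[itemsep=0pt]
\item For $0\leq\eta\leq\gamma/2$, the program is feasible and $\LP(\eta)\geq\big(1-\frac{9\eta}{\gamma\psi}\big)\LP(0)$.
\item An $\eps$-private algorithm that satisfies each constraint in expectation has expected utility at most $\LP(0)$.
\item For exact representation and $D\geq1$, $\OPT(D)\leq\LP(0)+O\big(\sqrt{rnD}/(\gamma\psi)\big)$.
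\end{enumerate}
\end{proposition}

Our first main result turns the program into a private algorithm. For parameters $\eta,\alpha,\delta$, define
\begin{equation}\label{eq:params}
L_k=\ln\frac{32rk^3}{\delta},\qquad
\Lambda_k=\frac{4L_k^2}{\eta}+\frac{80L_k}{\alpha\gamma\psi}+2e^\eps+2,\qquad
D_k=21r\Lambda_k.
\end{equation}

\begin{theorem}\label{thm:ub}
Consider an instance with margin $(\gamma,\psi)$. Let $\eta\in(0,\gamma/2]$, $\alpha\in(0,1/2]$, and $\delta\in(0,1)$. There is a polynomial-time\footnote{Arithmetic and sampling from the uniform and Laplace distributions are counted as unit-cost operations.} $\eps$-private algorithm with the following guarantees.
\begin{enumerate}[itemsep=0pt]
\item If $a\sim P$, then with probability at least $1-\delta$ the violation at every position $k$ is at most $D_k$ and the utility is at least $(1-2\alpha)\LP(\eta)-D_n$.
\item Suppose that $\mu_t\geq3nq_t/\alpha$ for all $t$. Then the same bounds on the violation hold with probability at least $1-\delta$ for \emph{every} fixed $a$ such that $\big|\sum_{i:a_i=t}\omega_i-\mu_t\big|\leq\gamma\mu_t/40$ for all $t$.
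\end{enumerate}
\end{theorem}

With $\eta=\alpha\gamma\psi/9$, Proposition~\ref{prop:lp} gives
\begin{equation}\label{eq:cor}
\text{utility}\geq(1-3\alpha)\LP(0)-D_n,\qquad
D_k=O\Big(\frac{r\log^2(rk/\delta)}{\alpha\gamma\psi}+re^\eps\Big).
\end{equation}
The bound $D_k$ depends on neither $n$ nor $m$. Part 2 allows the individual rows of $P$ to be arbitrarily wrong and the types to be arbitrarily correlated.

\paragraph{The Exchange Rate.}
The next theorem shows that withholding $\eta\approx\log^2n/D$ is necessary, instance by instance.

\begin{theorem}\label{thm:rate}
For all $\eps,\gamma,\psi$ there are constants $c,C>0$ such that the following holds for all large $n$. Consider any instance of exact representation with margin $(\gamma,\psi)$ and all $P_{it}\geq\psi$, and let $a\sim P$.
\begin{enumerate}[itemsep=0pt]
\item Every $\eps$-private algorithm has violation greater than $c\ln^2n$ with probability at least $1-Cn^{-0.02}$.
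\item If $\frac{2C}{\gamma}\ln^2n\leq D\leq n^{1/250}$, then
\[
\Big(1-\frac{C\ln n}{D}\Big)\,\LP\Big(\frac{C\ln^2n}{D}\Big)-2D
\ \leq\ \OPT(D)\ \leq\
\LP\Big(\frac{c\ln^2n}{D}\Big)+Cn^{0.99}.
\]
\end{enumerate}
\end{theorem}

Since $\LP(\eta)\leq n$, all the error terms are $O(n\log n/D)$. This is smaller by a factor $\log n$ than $n\log^2n/D$, the effect of the withheld budget when $\LP(\eta)$ decreases at rate $\Theta(n)$.

\paragraph{Dependence on the Utility Loss and the Margin.}
Our last result covers violations all the way up to $\sqrt n$.

\begin{theorem}\label{thm:lb}
There are absolute constants $c,C>0$ with the following property. For all $n,\eps$, and $0<\gamma\leq\min\{\eps,1\}$, there is an instance of equal representation for two groups with margin $(\gamma,\frac12)$ and $\LP(0)=n$ on which the following holds. If $\alpha\in(0,1]$ and $M=(\alpha\gamma)^2n\geq C$, then every $\eps$-private algorithm satisfies, for $a\sim P$,
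\[
\Pr\Big[\text{\rm utility}\geq(1-\alpha)n\ \text{ \rm and }\ \text{\rm violation}\leq\frac{c\ln^2M}{\alpha\gamma}\Big]\leq M^{-c}.
\]
\end{theorem}

For fixed $\eps$ and $\alpha\gamma\geq n^{-0.49}$, this matches \eqref{eq:cor} up to a constant factor. Taking $M=C$ shows that utility $n$ forces violation $\Omega(\sqrt n)$.

\section{Proofs of Main Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:ub}}

The algorithm runs in $n$ rounds and admits about one item per round. Most items choose their round according to the linear program. A small reserve corrects the resulting imbalance.

\paragraph{Notation.}
Let $C_{kt}$ be the number of type-$t$ items admitted in rounds $1,\dots,k$. Each round $j$ has a target $g_{jt}$, and the \emph{imbalance} is $E_{kt}=C_{kt}-\sum_{j\leq k}g_{jt}$. Call the pool \emph{ample} if $\mu_t\geq3nq_t/\alpha$ for all $t$. The allowed \emph{rates} are $\rho=\alpha$ and, if the pool is ample, $\rho=1$. For an allowed rate and a sign $\sigma\in\{-1,1\}$, put
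\[
\phi_i(t,\rho,\sigma)=\frac{\rho}{\alpha}\cdot\frac{n\omega_iq_t}{\mu_t}\Big(1-\frac{\gamma\sigma}{8}\Big)\leq\frac38.
\]

\paragraph{The Counter.}
Let $b(j)=\lfloor\log_2j\rfloor+1$. A \emph{block} is an interval $[u2^d,(u+1)2^d-1]\subseteq[n]$ with integers $u\geq1$ and $d\geq0$. The function $b$ is constant on each block. Round $j$ lies in at most $b(j)$ blocks, and $[k]$ is a disjoint union of at most $2b(k)\leq L_k$ blocks. When a block ends, the counter publishes the number of items of each type admitted during it, plus independent Laplace noise of scale $2b/\eta$. Summing over the decomposition of $[k]$ gives an estimate of $C_{kt}$, and hence an estimate $\wt E_{kt}$ of $E_{kt}$. Set $\wt E_{0t}=0$.

\paragraph{The Algorithm.}
\begin{enumerate}[itemsep=1pt]
\item Compute an optimal rule $x$ for $\LP(\eta)$ and let $f=f(x)$. Start with an empty list.
\item Independently, each item becomes a \emph{reserve} item with probability $\alpha$ and gets a uniformly random round $\tau_i\in[n]$. Each other item is \emph{regular} and announces $J_i\in\{0,\dots,n\}$, where $J_i=j$ with probability $x_{ij}(a_i)$.
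\item For $j=1,\dots,n$:
\begin{enumerate}[itemsep=1pt]
\item If the pool is ample and $|\wt E_{j't}|>4\Lambda_{j'}$ for some $1\leq j'<j$ and some $t$, then this is a \emph{fallback} round and $\rho_j=1$. Otherwise it is a \emph{normal} round and $\rho_j=\alpha$. Set $g_{jt}=(1-\rho_j)f_{jt}+\rho_jq_t$.
\item Set $\sigma_{jt}=1$ if $\wt E_{j-1,t}>0$, and $\sigma_{jt}=-1$ otherwise. Each reserve item with $\tau_i=j$ volunteers with probability $\phi_i(a_i,\rho_j,\sigma_{j,a_i})$.
\item Admit the volunteers. In a normal round, also admit the regular items with $J_i=j$.
\item Update the counter with all admitted items. Append them to the list in order of index, and discard any entries beyond position $j$.
\end{enumerate}
\item Fill the remaining positions with the unlisted items of smallest index, and output the list.
\end{enumerate}

The running time is clearly polynomial. We use two elementary facts.

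\begin{fact}\label{fact:ratio}
Suppose that $\phi(t)=w\,(q_t/\mu_t)(1+\xi_t)\leq\frac12$ for all $t$, where $w\geq0$ and $|\xi_t|\leq\gamma/8$. Then $\phi(t)\leq e^{\eps-\gamma/2}\phi(t')$ and $1-\phi(t)\leq e^{\eps-\gamma/2}(1-\phi(t'))$ for all $t,t'$.
\end{fact}
\begin{proof}
The first inequality follows from the margin and $\frac{1+\gamma/8}{1-\gamma/8}\leq e^{\gamma/2}$. The second is trivial unless $0<\phi(t)<\phi(t')$. In that case $\frac{1-\phi(t)}{1-\phi(t')}\leq\frac{\phi(t')}{\phi(t)}$, because $y(1-y)$ increases on $[0,\frac12]$.
\end{proof}

\begin{fact}\label{fact:chernoff}
If $X$ is a sum of independent $[0,1]$-valued variables and $\theta\in(0,1]$, then
\[
\Pr\big[|X-\Ex X|>\theta\,\Ex X+L/\theta\big]\leq2e^{-L}.
\]
\end{fact}
\begin{proof}
For $u=\pm\theta$, we have $\Ex e^{u(X-\Ex X)}\leq e^{(e^u-1-u)\Ex X}\leq e^{\theta^2\Ex X}$. Apply Markov's inequality.
\end{proof}

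\paragraph{Privacy Guarantee.}
The transcript consists of the roles, the $\tau_i$, the $J_i$, the decisions to volunteer, and the noisy block counts. It determines the rates, the signs, the admitted sets, and the output. Fix a transcript. Its density is a product of a factor for the roles and the $\tau_i$, one factor for each item's message, and one Laplace factor for each block and type.

Now change $a_i$. If $i$ is not admitted, only the factor for its message changes. It changes by a factor of at most $e^\eps$, by \eqref{eq:ranked}, \eqref{eq:unranked}, or Fact~\ref{fact:ratio}. If $i$ is admitted in round $j$, this factor changes by at most $e^{\eps-\eta}$, by \eqref{eq:ranked} or by Fact~\ref{fact:ratio} and $\eta\leq\gamma/2$. In addition, at most $2b(j)$ block counts change by one, and each of their factors changes by at most $e^{\eta/(2b(j))}$. In both cases the total change is at most $e^\eps$.

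\paragraph{Concentration.}
We treat the two parts of the theorem together. Let $\theta=\alpha\gamma\psi/40$. To handle adaptivity, draw a uniform $u_i\in[0,1]$ for each item in advance, and let a reserve item volunteer if $u_i$ is at most its volunteering probability. For an interval $I\subseteq[n]$, define
\begin{align*}
X(I,t)&=\#\{i\text{ regular}: a_i=t,\ J_i\in I\},\\
Y(I,t,\rho,\sigma)&=\#\{i\text{ reserve}: a_i=t,\ \tau_i\in I,\ u_i\leq\phi_i(t,\rho,\sigma)\}.
\end{align*}
These are sums of independent indicators, one for each item. We claim that with probability at least $1-\delta$, the following hold for every $k$, every interval $I$ ending at $k$, and all $t,\rho,\sigma$.
\begin{enumerate}[label=(E\arabic*),itemsep=1pt,leftmargin=3.2em]
\item $|\wt E_{kt}-E_{kt}|\leq\Lambda_k$.
\item $\sigma\cdot\big(Y(I,t,\rho,\sigma)-\rho q_t|I|\big)\leq-\gamma\rho q_t|I|/16+L_k/\theta$, and $Y(\{k\},t,\rho,\sigma)\leq2+L_k/\theta$.
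\item At most $2e^\eps+L_k$ regular items announce $k$.
\item In Part 1: $\big|X(I,t)-(1-\alpha)\sum_{j\in I}f_{jt}\big|\leq\theta|I|+L_k/\theta$.
\item In Part 1: $\sum_{i\text{ regular}}W_{iJ_i}\geq(1-2\alpha)\LP(\eta)-L_n/\theta$, where $W_{i0}=0$.
\end{enumerate}
The difference in (E1) is a sum of at most $L_k$ independent Laplace variables $Z$ of scale at most $b_0=L_k/\eta$. Each has $\Ex e^{\pm Z/(2b_0)}\leq4/3$. So the sum exceeds $4b_0L_k$ in absolute value with probability at most $2(4/3)^{L_k}e^{-2L_k}\leq2e^{-L_k}$.

For (E2), $\Ex Y$ is within a factor $1\pm\gamma/40$ of $\rho q_t|I|(1-\gamma\sigma/8)$. Apply Fact~\ref{fact:chernoff}, using $\theta\leq\gamma/40$ and
\[
(1-\tfrac\gamma8)(1+\tfrac\gamma{40})^2\leq1-\tfrac\gamma{16},\qquad
(1+\tfrac\gamma8)(1-\tfrac\gamma{40})^2\geq1+\tfrac\gamma{16}.
\]
For (E3), the mean is at most $\sum_i\max_tx_{ik}(t)\leq e^\eps\sum_tf_{kt}=e^\eps$, and we apply Fact~\ref{fact:chernoff} with $1$ in place of $\theta$. The means in (E4) and (E5) are $(1-\alpha)\sum_{j\in I}f_{jt}\leq|I|$ and $(1-\alpha)\LP(\eta)$, so these also follow from Fact~\ref{fact:chernoff}. For each $k$ we used at most $8kr$ events, each failing with probability at most $2e^{-L_k}$. The total is at most $\sum_k\delta/(2k^2)<\delta$. From now on, assume that these events hold.

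\begin{lemma}\label{lem:drift}
Suppose that rounds $j_0+1,\dots,k$ are all fallback rounds, or that they are all normal and we are in Part 1. Then $|E_{kt}|\leq\max\{|E_{j_0t}|,2\Lambda_k\}+\Lambda_k$ for each $t$.
\end{lemma}
\begin{proof}
By (E2) and (E3), each round up to $k$ changes the imbalance by at most $\Lambda_k$. Suppose that $E_{kt}>\Lambda_k$. Let $j_1\geq j_0$ be the smallest index such that $E_{jt}>\Lambda_k$ for all $j\in[j_1,k]$. Then $E_{j_1t}\leq\max\{E_{j_0t},2\Lambda_k\}$. By (E1), $\sigma_{jt}=1$ throughout $I=[j_1+1,k]$. The rate $\rho$ is also constant on $I$. Hence (E2), together with (E4) if the rounds are normal, gives
\[
E_{kt}-E_{j_1t}\leq\Big(\theta-\frac{\gamma\rho q_t}{16}\Big)|I|+\frac{2L_k}{\theta}\leq\Lambda_k,
\]
since $\rho q_t\geq\alpha\psi$. The case $E_{kt}<-\Lambda_k$ is symmetric.
\end{proof}

\paragraph{Fairness Guarantee.}
In Part 1, if rounds $1,\dots,k$ are normal, then Lemma~\ref{lem:drift} gives $|E_{kt}|\leq3\Lambda_k$, and so $|\wt E_{kt}|\leq4\Lambda_k$. By induction, every round is normal.

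In Part 2, if round $k$ is normal, then the test in Step 3(a) and (E1) give $|E_{k-1,t}|\leq5\Lambda_k$, and so $|E_{kt}|\leq6\Lambda_k$. If it is a fallback round, apply Lemma~\ref{lem:drift} with $j_0$ equal to the last normal round. Thus, in both parts,
\[
|E_{kt}|\leq7\Lambda_k\qquad\text{for all }k,t.
\]
The profile $g$ is fair. Indeed, during the normal rounds it is a fixed convex combination of the fair profiles $f$ and $(q,\dots,q)$. Afterwards it equals $q$, and the first condition of Definition~\ref{def:margin} applies.

Let $C_k=\sum_tC_{kt}$, so that $|C_k-k|\leq7r\Lambda_k$. The number of items discarded through round $k$ is $\max_{0\leq j\leq k}(C_j-j)\leq7r\Lambda_k$. So after round $k$ the list has length between $k-14r\Lambda_k$ and $k$. This list is a prefix of the output, and it has at most $\sum_{t\in A_\ell}C_{kt}\leq U_{k\ell}+7r\Lambda_k$ members of $G_\ell$. The violation at position $k$ is therefore at most $21r\Lambda_k=D_k$.

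\paragraph{Utility Guarantee.}
In Part 1, every regular item with $J_i\geq1$ is admitted. Unless it is discarded, its position is at most $J_i$, so it contributes at least $W_{iJ_i}$. At most $7r\Lambda_n$ items are discarded. By (E5), the utility is at least $(1-2\alpha)\LP(\eta)-D_n$. \qed

\subsection{An Anti-Concentration Inequality for Private Rankings}

Both lower bounds follow from one proposition. It rests on the fact that a downward step added to a bounded sequence can be located much more often than by guessing. Let $\mathbf 1_{\geq v}$ be the indicator vector of the coordinates $v,v+1,\dots$.

\begin{lemma}[cf.\ \cite{BDL26,HL26}]\label{lem:decode}
Let $N=20^h$. There is a map $Q$ from $\mathbb R^N$ to probability vectors on $[N]$ such that, for all $s>0$ and $y\in[-D,D]^N$,
\[
\sum_{v=1}^NQ_v(y-s\mathbf 1_{\geq v})\geq2^he^{-900D/s}.
\]
\end{lemma}
\begin{proof}
Arrange $[N]$ in a complete $20$-ary tree of intervals. Write $\bar z(I)$ for the average of a vector $z$ on $I$. Let $Q(z)$ be the distribution of the leaf reached by the following walk from the root. At a node with children $I_1,\dots,I_{20}$, let $d^*$ be the first index that maximizes the drop $\bar z(I_d)-\bar z(I_{d+1})$. With probability $\frac12$, move to a uniformly random child. Otherwise move to $I_{d^*}$ or $I_{d^*+1}$, chosen uniformly.

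Fix $y$ and $s$. Call a node $I$ \emph{flat} if $\bar y(I_d)\leq\bar y(I)+s/100$ for all $d$. Then also $\bar y(I_d)\geq\bar y(I)-19s/100$, so the averages on its children differ by at most $s/5$. Suppose that $I$ is flat, that $v\in I_d$ with $2\leq d\leq19$, and that $z=y-s\mathbf 1_{\geq v}$. The drops of $z$ at indices $d-1$ and $d$ sum to at least $4s/5$, while every other drop is at most $s/5$. So $d^*\in\{d-1,d\}$, and the walk moves from $I$ to $I_d$ with probability at least $\frac14$.

Put $w(I_d)=\frac14$ if $I$ is flat and $2\leq d\leq19$, and $w(I_d)=\frac1{40}$ otherwise. Then $Q_v(y-s\mathbf 1_{\geq v})$ is at least the product $w_v$ of the weights on the path to $v$. At every internal node,
\[
\sum_{d=1}^{20}w(I_d)\cdot80^{100(\bar y(I_d)-\bar y(I))/s}\geq2.
\]
Indeed, if $I$ is not flat, then one term exceeds $80/40$. If $I$ is flat, then the exponents of the $18$ middle children sum to at least $-2$, and convexity gives at least $\frac{18}4\cdot80^{-1/9}>2$. Induction on the height yields $\sum_vw_v\,80^{100(y_v-\bar y([N]))/s}\geq2^h$. The lemma follows because $y_v-\bar y([N])\leq2D$ and $80^{200}\leq e^{900}$.
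\end{proof}

\paragraph{Notation.}
Let $\cM$ be $\eps$-private, let $a\sim P$ where $P$ has positive entries, and let $R=\cM(a)$. Fix types $t\neq t'$ and put
\[
\kappa_i=e^\eps P_{it}/P_{it'}.
\]
Let $\kappa$ be an upper bound on all $\kappa_i$. Fix a set $S\subseteq[m]\times[n]$ and $K$ disjoint intervals of positions, called \emph{windows}, numbered from the top. An item $i$ is \emph{marked in window $u$} if $R_{ij}=1$ for some $j$ in that window with $(i,j)\in S$. Let $X_u$ be the number of such items of type $t$. Let $Y_u$ be the sum of $\kappa_i$ over such items of type $t'$. Finally, let $N_k$ be the number of all type-$t$ items in the top $k$ positions.

Privacy implies $\Ex X_u\leq\Ex Y_u$. Near-equality means that the algorithm spends almost the whole budget of the marked items on favoring $t$ over $t'$. The parameter $\lambda$ below measures what is left.

\begin{proposition}\label{prop:key}
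Let $h\geq1$ be an integer and $0<\lambda\leq h/10$. Call window $u$ \emph{saturated} if
\[
Z_u:=(1+\lambda)X_u-Y_u\ \geq\ T:=Kh(1+\lambda+\kappa)/\lambda.
\]
Fix reals $c_1,\dots,c_n$. Let $\mathcal E$ be the event that at least $20^h$ windows are saturated and that $|N_k-c_k|\leq h^2/(45000\lambda)$ for all $k$. Then $\Pr[\mathcal E]\leq2e^{-0.29h}$.
\end{proposition}
\begin{proof}
Let $D=h^2/(45000\lambda)$ and $s=\lfloor h/(5\lambda)\rfloor\geq h/(10\lambda)$. Then $\lambda s\leq h/5$ and $900D/s\leq h/5$. Let $\nu$ be the joint distribution of $(a,R)$.

\smallskip\noindent\emph{Step 1: Changing a type is cheap.}
Define a substochastic kernel $\Pi_u$ on pairs $(a,R)$. It picks a uniformly random type-$t$ item marked in window $u$, changes its type to $t'$, and leaves $R$ unchanged. The process is killed if there is no such item, or if $Z_u<0$ after the change.

Consider a state $(a',R)$ with $Z_u\geq0$. Its predecessors are obtained by choosing a type-$t'$ item $i$ marked in window $u$ and setting its type to $t$. By privacy and the independence of the types, this predecessor has probability at most $\kappa_i\,\nu(a',R)$. Therefore
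\[
(\nu\Pi_u)(a',R)\leq\frac{Y_u(a',R)}{X_u(a',R)+1}\,\nu(a',R)\leq(1+\lambda)\,\nu(a',R).
\]
States with $Z_u<0$ receive no mass. So $\nu\Pi_u^s\leq e^{\lambda s}\nu\leq e^{h/5}\nu$ pointwise.

\smallskip\noindent\emph{Step 2: A stable set of windows.}
The set of saturated windows depends on $a$, so the changes could alter it. We avoid this by moving the threshold. Making $s$ changes lowers $Z_u$ by at most $\Delta=s(1+\lambda+\kappa)$. Call $\tau\in\{0,\Delta,\dots,(2K-1)\Delta\}$ \emph{clear} if no $Z_u$ lies in $[\tau,\tau+\Delta)$. In every state, at least half of these thresholds are clear. So there is a fixed $\tau$ for which the event $\mathcal E_\tau=\mathcal E\cap\{\tau\text{ is clear}\}$ has probability at least $\Pr[\mathcal E]/2$. Note that $\tau\leq T$.

In any state with at least $20^h$ windows satisfying $Z_u\geq\tau$, call the first $20^h$ of them \emph{chosen}. In a state of $\mathcal E_\tau$ the chosen windows exist, and each has $Z_u\geq\tau+\Delta$. In particular, each has $X_u\geq s$. So for a chosen $u$, the kernel $\Pi_u^s$ is never killed and does not alter the set of chosen windows.

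\smallskip\noindent\emph{Step 3: Guessing the window.}
Given a state with chosen windows, let $y_v=N_k-c_k$, where $k$ is the last position of the $v$-th chosen window. Define $\Phi_u(a,R)=Q_v(y)$ if $u$ is the $v$-th chosen window, and $\Phi_u(a,R)=0$ in all other cases. Then $\sum_u\Phi_u\leq1$ in every state, so Step 1 gives
\[
\Ex_\nu\sum_u\Pi_u^s\Phi_u\leq e^{h/5}\,\Ex_\nu\sum_u\Phi_u\leq e^{h/5}.
\]
In a state of $\mathcal E_\tau$, making $s$ changes in the $v$-th chosen window replaces $y$ by $y-s\mathbf 1_{\geq v}$. By Lemma~\ref{lem:decode}, $\sum_u\Pi_u^s\Phi_u\geq2^he^{-h/5}$ in each such state. Hence $\Pr[\mathcal E_\tau]\leq2^{-h}e^{2h/5}\leq e^{-0.29h}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

We use two lemmas about the linear program. They are proved in Section~\ref{sec:lp}.

\begin{lemma}\label{lem:marg}
For every $\eps$-private algorithm there is a rule $x$ that satisfies \eqref{eq:ranked} and \eqref{eq:unranked} with $\eta=0$ and such that, for $a\sim P$, $\Pr[a_i=t,\ R_{ij}=1]=P_{it}x_{ij}(t)$.
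\end{lemma}

\begin{lemma}\label{lem:smooth}
Consider exact representation with margin $(\gamma,\psi)$. Let $0\leq\eta\leq\gamma/2$ and $D'\geq1$. Suppose that a rule $x$ satisfies \eqref{eq:ranked} and \eqref{eq:unranked}, that $\sum_tf_{jt}(x)\leq1$ for all $j$, and that $\big|\sum_{j\leq k}f_{jt}(x)-kq_t\big|\leq D'$ for all $k,t$. Then $\val(x)\leq\LP(\eta)+26\sqrt{nD'}/(\gamma\psi)$.
\end{lemma}

In this proof, implicit constants depend on $\eps,\gamma,\psi$; note that $r\leq1/\psi$. Partition $[n]$ into $K=\lceil n^{1/3}\rceil$ windows of length $\Theta(n^{2/3})$. In Proposition~\ref{prop:key}, take $h=\lfloor\frac14\log_{20}n\rfloor$, $\kappa=e^\eps/\psi$, and $c_k=kq_t$. Then $20^h\leq n^{1/4}$ and $2e^{-0.29h}=O(n^{-0.024})$.

\paragraph{Part 1.}
Take any $t\neq t'$, let $S=[m]\times[n]$, and let $\lambda=4\kappa/\psi$. Choose $c$ so that $rc\ln^2n\leq h^2/(45000\lambda)$. Suppose that the violation is at most $c\ln^2n$. Then a window of length $B$ has $X_u\geq\psi B/2$ and $Y_u\leq\kappa B$, so $Z_u\geq\kappa B$. Since $T=O(n^{1/3}\log n)$, every window is saturated. Thus $\mathcal E$ occurs, and this has probability $O(n^{-0.024})$.

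\paragraph{Part 2, First Inequality.}
Apply Theorem~\ref{thm:ub} with $\delta=1/n$, $\eta=C\ln^2n/D$, and $\alpha=C\ln n/(2D)$. These parameters are allowed, and $D_n=O(D/C)$ is at most $D$ for large $C$. The failure event lowers the bound on the expected utility by at most $1$.

\paragraph{Part 2, Second Inequality.}
Consider an $\eps$-private algorithm whose violation is at most $D$ with probability at least $1-1/n$. Let $x$ be its rule from Lemma~\ref{lem:marg}, so that its expected utility is $\val(x)$. Put $\lambda=h^2/(45000rD)\leq1$ and $\eta=c\ln^2n/D$. Choose $c$ so small that $\eta\leq\min\{\lambda/4,\gamma/2\}$. Then $e^\eta\leq1+\lambda/2$.

We show that $x$ satisfies \eqref{eq:ranked} outside a set of small mass. Fix $t\neq t'$ and let
\[
S=S_{tt'}=\{(i,j)\in[m]\times[n]: x_{ij}(t)>e^{\eps-\eta}x_{ij}(t')\},\qquad
F=\sum_{(i,j)\in S}P_{it}x_{ij}(t).
\]
Then $\Ex\sum_uX_u=F$ and $\Ex\sum_uY_u=e^\eps\sum_{(i,j)\in S}P_{it}x_{ij}(t')\leq e^\eta F$. Therefore
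\begin{equation}\label{eq:Zlow}
\Ex\sum_uZ_u\geq\lambda F/2.
\end{equation}
By Proposition~\ref{prop:key}, fewer than $n^{1/4}$ windows are saturated, except with probability $1/n+O(n^{-0.024})$. An unsaturated window has $Z_u<T=O(n^{1/3}D)$. Every window has $Z_u\leq2X_u=O(n^{2/3})$. So
\[
\Ex\sum_uZ_u=O\big(n^{2/3}D+n^{11/12}+n^{0.976}\big)=O(n^{0.976}).
\]
Since $1/\lambda=O(D)=O(n^{0.004})$, inequality \eqref{eq:Zlow} gives $F=O(n^{0.98})$.

For each $(i,j)$ in the union of the sets $S_{tt'}$, add the vector $x_{ij}(\cdot)$ to $x_{i0}(\cdot)$ and then set $x_{ij}(\cdot)=0$. The resulting rule $x'$ satisfies \eqref{eq:ranked} with this $\eta$. It also satisfies \eqref{eq:unranked}, because each added vector has entries within a factor $e^\eps$ of one another. A pair in $S_{tt'}$ carries mass $\sum_{t''}P_{it''}x_{ij}(t'')\leq(e^\eps/\psi)P_{it}x_{ij}(t)$. So the total mass moved is $O(n^{0.98})$, and the value drops by at most this much.

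The prefix sums of $f(x)$ are expected counts, so they are within $rD+1$ of $kq_t$. Hence Lemma~\ref{lem:smooth} applies to $x'$ with $D'=O(n^{0.98})$. It gives $\val(x)\leq\LP(\eta)+O(n^{0.99})$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{The Instance.}
Let $\varsigma(y)=1/(1+e^{-y})$. Take two types, $U_{kt}=k/2$, and an even $m\geq2n(1+e^\eps)$. Half of the items are \emph{valuable}, with $W_{ij}=1$ and $P_{i1}=\varsigma(-\eps)$. The others are \emph{spare}, with $W_{ij}=0$ and $P_{i1}=\varsigma(2\gamma-\eps)$.

Take all $\omega_i=1$ and $q=(\frac12,\frac12)$. Since $2\gamma-\eps\leq\eps$, we have $\mu_1/m\leq\frac12$. Since $\varsigma'(y+u)\geq\varsigma'(y-u)$ for $y\leq0\leq u$, we have $\mu_1/m\geq\varsigma(\gamma-\eps)$. So $1\leq\mu_2/\mu_1\leq e^{\eps-\gamma}$ and $\mu_1\geq2n$, and the instance has margin $(\gamma,\frac12)$.

Consider the rule that never ranks spare items and has $x_{ij}(t)=1/(mP_{it})$ for valuable $i$ and $j\in[n]$. It has a fair profile and value $n$, and it satisfies \eqref{eq:ranked} with $\eta=0$. Each item is ranked with probability at most $\frac12$, so \eqref{eq:unranked} follows as in the proof of Fact~\ref{fact:ratio}. Thus $\LP(0)=n$.

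\paragraph{The Bound.}
Apply Proposition~\ref{prop:key} with $t=1$, $t'=2$, $S=[m]\times[n]$, $c_k=k/2$, and
\[
\lambda=100\alpha\gamma,\qquad h=\lfloor\tfrac13\log_{20}M\rfloor,\qquad K=2\cdot20^h\leq2M^{1/3}.
\]
Use $K$ windows of length $B=\lfloor n/K\rfloor\geq n/(2K)$. For large $C$ we have $\lambda\leq h/10$. Valuable items have $\kappa_i=1$, and spare items have $\kappa_i=e^{2\gamma}\leq1+7\gamma$, so we may take $\kappa=8$.

Suppose that the utility is at least $(1-\alpha)n$ and the violation is at most $D=h^2/(45000\lambda)$. Then at most $\alpha n$ spare items are ranked. So at least $K/2=20^h$ windows contain at most $2\alpha n/K\leq4\alpha B$ spare items. Each such window has $X_u\geq B/2-2D$ and $Y_u\leq B/2+2D+28\alpha\gamma B$. Hence
\[
\alpha\gamma Z_u\geq22(\alpha\gamma)^2B-204\,\alpha\gamma D\geq5M^{2/3}-O(\log^2M).
\]
On the other hand, $\alpha\gamma T=O(M^{1/3}\log M)$. So these windows are saturated when $C$ is large, and $\mathcal E$ occurs. Finally, for a small enough $c$, we have $2e^{-0.29h}\leq M^{-c}$ and $D\geq c\ln^2M/(\alpha\gamma)$. \qed

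\section{Proofs of Additional Theoretical Results}

\subsection{Proofs of Proposition~\ref{prop:lp} and Lemmas~\ref{lem:marg} and~\ref{lem:smooth}}\label{sec:lp}

\begin{proof}[Proof of Lemma~\ref{lem:marg}]
Let $x_{ij}(t)$ be the probability that item $i$ gets position $j$ when $a_i$ is set to $t$ and the other types are drawn from $P$. Averaging the privacy inequality over the other types gives \eqref{eq:ranked} and \eqref{eq:unranked}. Independence of the types gives the stated identity.
\end{proof}

The next lemma uses the margin to repair a nearly feasible rule.

\begin{lemma}\label{lem:repair}
Suppose that the instance has margin $(\gamma,\psi)$, and let $0\leq\eta\leq\gamma/2$. Then the program is feasible. Moreover, let $\zeta>0$, let $g$ be a fair profile, and let $x$ be a rule that satisfies \eqref{eq:ranked} and
\[
x_{i0}(t)\leq e^\eps x_{i0}(t')+\zeta,\qquad|f_{jt}(x)-g_{jt}|\leq\zeta\qquad\text{for all }i,j,t,t'.
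\]
Then $\LP(\eta)\geq\big(1-\frac{8\zeta}{\gamma\psi}\big)\val(x)$.
\end{lemma}
\begin{proof}
Given numbers $q^*_{jt}$ with $|q^*_{jt}-q_t|\leq\gamma q_t/8$, define a rule $z$ by $z_{ij}(t)=\omega_iq^*_{jt}/\mu_t$ for $j\in[n]$. Then $f(z)=q^*$ and $z_{i0}(t)\geq\frac12$. By Fact~\ref{fact:ratio}, $z_{ij}(t)\leq e^{\eps-\gamma/2}z_{ij}(t')$ for all $0\leq j\leq n$. Taking $q^*_{jt}=q_t$ proves feasibility.

Let $\beta=8\zeta/(\gamma\psi)$. We may assume that $\beta<1$. Take $q^*_{jt}=q_t+\frac{1-\beta}{\beta}(g_{jt}-f_{jt}(x))$, which is within $\gamma\psi/8$ of $q_t$. The rule $(1-\beta)x+\beta z$ has the fair profile $(1-\beta)g+\beta q$ and satisfies \eqref{eq:ranked}. It satisfies \eqref{eq:unranked} because
\[
\beta\big(e^\eps z_{i0}(t')-z_{i0}(t)\big)\geq\beta\big(e^\eps-e^{\eps-\gamma/2}\big)z_{i0}(t')\geq\beta\gamma/4\geq\zeta.
\]
Its value is at least $(1-\beta)\val(x)$.
\end{proof}

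\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Since $\val(x)\leq n$, we may assume that $D'\leq n$. Let $H=\lceil\sqrt{nD'}\rceil\leq n$. For $j\in[n]$, define $x'_{ij}=\frac1H\sum_{d=0}^{H-1}x_{i,j+d}$, with positions taken cyclically in $[n]$. Let $x'_{i0}=x_{i0}$. This rule satisfies \eqref{eq:ranked} and \eqref{eq:unranked}.

A sum over a cyclic interval is a signed sum of at most three prefix sums, so $|f_{jt}(x')-q_t|\leq3D'/H$. Mass at a position $j\geq H$ only moves to earlier positions. As the rows of $W$ are nonincreasing, $\val(x')\geq\val(x)-H$. Apply Lemma~\ref{lem:repair} to $x'$ with $g_{jt}=q_t$ and $\zeta=3D'/H$, and use $\val(x')\leq n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
For Part 1, feasibility follows from Lemma~\ref{lem:repair}, and we may assume that $\eta>0$. Let $x$ be optimal for $\LP(0)$. For $j\in[n]$, set
\[
x'_{ij}(t)=\min\Big\{x_{ij}(t),\ e^{\eps-\eta}\min_{t'}x_{ij}(t')\Big\},
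\]
and move the removed mass to $j=0$. Then $x'$ satisfies \eqref{eq:ranked}, and $(1-\eta)x_{ij}(t)\leq x'_{ij}(t)\leq x_{ij}(t)$ for $j\in[n]$. So Lemma~\ref{lem:repair} applies with $g=f(x)$ and $\zeta=\eta$. The claim follows since $\val(x')\geq(1-\eta)\LP(0)$.

For Part 2, the rule from Lemma~\ref{lem:marg} has a fair profile, and its value is the expected utility. For Part 3, apply Lemma~\ref{lem:smooth} to that rule with $\eta=0$ and $D'=rD+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

The likelihood of a transcript given $a$ factors as $\prod_iF_i(a_i)$, and privacy gives $F_i(t)\leq e^\eps F_i(t')$. So, conditioned on the transcript and the ranking, the types are independent and each value has probability at least $e^{-\eps}\psi$. The number of type-$1$ items in the top $k$ positions is then a sum of independent indicators with total variance $\Omega_{\eps,\psi}(k)$. By the Berry--Esseen theorem, it lies within $rD$ of $kq_1$ with probability $O_{\eps,\psi}((D+1)/\sqrt k)$. \qed

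\section{Limitations and Conclusion}

Randomizing each protected attribute separately forces a violation of order $\sqrt k$, but differential privacy itself forces only order $\log^2k$. For equal and proportional representation, a violation of $D$ is bought with $\Theta(\log^2n/D)$ of the privacy budget, and a linear program gives the utility that the rest of the budget can achieve.

The algorithm needs a trusted party or a secure computation to maintain the counter. Proposition~\ref{prop:local} shows that some such non-local component is necessary. The results therefore concern attributes that are confidential, and they do not improve on \cite{MV22} when attributes are simply unavailable. Unlike \cite{MV22}, we assume a margin and utilities that are monotone in the position. Our bounds also depend polynomially on $r$ and $1/\psi$, which matters when many groups overlap. The constants are not optimized, and we have not evaluated the algorithm empirically. The best dependence on the number of types, and the exchange rate under approximate differential privacy, remain open.

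\begin{thebibliography}{99}\small
\bibitem{BDL26} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The Binary Tree Mechanism Is Optimal for Differentially Private Continual Counting. arXiv:2607.00876, 2026.
\bibitem{BNO08} A.~Beimel, K.~Nissim, and E.~Omri. Distributed Private Data Analysis: Simultaneously Solving How and What. In \emph{CRYPTO}, 2008.
\bibitem{CSV18} L.~E. Celis, D.~Straszak, and N.~K. Vishnoi. Ranking with Fairness Constraints. In \emph{ICALP}, 2018.
\bibitem{CSS11} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and Continual Release of Statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.
\bibitem{CSS12} T.-H.~H. Chan, E.~Shi, and D.~Song. Optimal Lower Bound for Differentially Private Multi-party Aggregation. In \emph{ESA}, 2012.
\bibitem{Dupre26} M.~Dupr\'e la Tour. Differentially Private Multicolor Discrepancy and Fair Division of Indivisible Goods. arXiv:2609.15372, 2026.
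\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating Noise to Sensitivity in Private Data Analysis. In \emph{TCC}, 2006.
\bibitem{DNPR10} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential Privacy under Continual Observation. In \emph{STOC}, 2010.
\bibitem{GKKMW23} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and K.~Wu. On Differentially Private Counting on Trees. In \emph{ICALP}, 2023.
\bibitem{GDW21} A.~Ghosh, R.~Dutt, and C.~Wilson. When Fair Ranking Meets Uncertain Inference. In \emph{SIGIR}, 2021.
\bibitem{GRS09} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally Utility-Maximizing Privacy Mechanisms. In \emph{STOC}, 2009.
\bibitem{HL26} C.~Harrison and E.~Leeman. Tight Lower Bounds for Differentially Private Continual Counting. arXiv:2609.17650, 2026.
\bibitem{HHRRW14} J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden, and Z.~S. Wu. Private Matchings and Allocations. In \emph{STOC}, 2014.
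\bibitem{JKM19} M.~Jagielski, M.~Kearns, J.~Mao, A.~Oprea, A.~Roth, S.~Sharifi-Malvajerdi, and J.~Ullman. Differentially Private Fair Learning. In \emph{ICML}, 2019.
\bibitem{KOV16} P.~Kairouz, S.~Oh, and P.~Viswanath. Extremal Mechanisms for Local Differential Privacy. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{KPMF24} A.~Kliachkin, E.~Psaroudaki, J.~Mare\v{c}ek, and D.~Fotakis. Fairness in Ranking: Robustness through Randomization without the Protected Attribute. arXiv:2403.19419, 2024.
\bibitem{MV22} A.~Mehrotra and N.~K. Vishnoi. Fair Ranking with Noisy Protected Attributes. In \emph{NeurIPS}, 2022. arXiv:2211.17067.
\bibitem{MSHJ20} M.~Morik, A.~Singh, J.~Hong, and T.~Joachims. Controlling Fairness and Bias in Dynamic Learning-to-Rank. In \emph{SIGIR}, 2020.
\bibitem{MOS20} H.~Mozannar, M.~I. Ohannessian, and N.~Srebro. Fair Learning with Private Demographic Data. In \emph{ICML}, 2020.
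\bibitem{SPDF23} J.~A. Sun, S.~Pentyala, M.~De~Cock, and G.~Farnadi. Privacy-Preserving Fair Item Ranking. arXiv:2303.02916, 2023.
\bibitem{Meta23} A.~S. Timmaraju et al. Towards Fairness in Personalized Ads Using Impression Variance Aware Reinforcement Learning. In \emph{KDD}, 2023.
\bibitem{Warner65} S.~L. Warner. Randomized Response: A Survey Technique for Eliminating Evasive Answer Bias. \emph{J. Amer. Statist. Assoc.}, 60(309):63--69, 1965.
\bibitem{FAIR17} M.~Zehlike, F.~Bonchi, C.~Castillo, S.~Hajian, M.~Megahed, and R.~Baeza-Yates. FA*IR: A Fair Top-$k$ Ranking Algorithm. In \emph{CIKM}, 2017.
\end{thebibliography}

\end{document}
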